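# Exact false-alarm asymptotics for detecting changes in Hawkes networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event streams over a network are commonly monitored by maximizing a Hawkes likelihood ratio in a sliding window. How long does such a detector run before a false alarm? We determine its average run length up to a factor $1+o(1)$ for every fixed topology, with window length $L$ and threshold $x\to\infty$. Under a Poisson null the result holds for all $x=O(L)$. Under a Hawkes null it holds for $x\le c_0L$, and we show that some such restriction is necessary. When $x=o(L)$ and the network has $p$ edges, the average run length is an explicit constant times $Lx^{-p/2}e^x$. This corrects and extends the approximation that Li, Xie, Farajtabar, Verma and Song derived informally for $x$ of order $\sqrt L$. We also prove that the run length is asymptotically exponential.

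## I. Introduction

Posts on a social platform and spikes in a neural circuit are discrete events that trigger further events along the edges of a network. A change in the strength of this triggering should be flagged quickly, and false alarms should be rare. Li et al. [1] proposed a sliding-window generalized likelihood ratio (GLR) procedure for this task. Their main theorem approximates its average run length (ARL) when $x/\sqrt L$ converges. It rests on an informal derivation and a mean-field approximation.

Three difficulties stand in the way of an exact result. First, the model is not an exponential family, so the GLR is not a function of a finite-dimensional random walk. Second, the likelihood ratio can be barely integrable. For one Poisson node, $n$ events in a unit interval have probability $e^{-n\log n+O(n)}$ and likelihood ratio $e^{n\log n+O(n)}$, so every moment of order above one is infinite. Third, the statistic discards the history before the window, so under a Hawkes null it is not a true likelihood ratio.

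**Our contributions.**

(*i*) We prove an exact first-order formula for the ARL and an exponential limit law. One formula covers slowly growing thresholds, the regime of [1], and thresholds proportional to $L$.

(*ii*) For $x=o(L)$ we evaluate the formula in closed form. This shows that the expression in [1] is not asymptotically correct in general.

(*iii*) We give a two-node Hawkes null whose ARL is at most $e^{x/2}$ when $x/L$ is large.

**Related work.** Later work on Hawkes networks has analyzed other detectors. Wang et al. [2] study a CUSUM procedure for a specified post-change matrix. Zhang, Wang and Xie [3] approximate the ARL of a score scan through a Gaussian limit, and calibrate the GLR by simulation. Zhou, Xie and Zhu [4] bound the ARL of a score-based CUSUM from below. We know of no earlier proof of exact ARL asymptotics for the Hawkes GLR.

Sharp results are known for Gaussian observations [5], Markov random walks [6], Poisson random fields [7] and independent sequences [8]. The closest is that of Chan and Lai [6]. It concerns functions of a finite-dimensional Markov random walk, and so excludes the present statistic. Our closed form has the shape familiar from extremes of chi-square processes [9].

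Like [1], we start from the change of measure of Siegmund and Yakir [10]. Mixing over the parameter and applying Laplace's method is classical in sequential testing [11]. We also use the Dieker–Yakir identity [12], the cluster representation [13] and Wu's projection method [14]. Our local limit theorem uses integration by parts in the event times, an idea of Carlen and Pardoux [15]; see [16] for Hawkes processes.

Sections II and III describe the model and the procedure. Section IV states the main result, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

## II. Model and Formulation

### A. Temporal point processes

The network has $d$ nodes and a known set $\mathcal E$ of $p\ge1$ directed edges, with loops allowed. An influence matrix is a vector $\theta\in\mathbb R_+^p$, read as a $d\times d$ matrix vanishing off $\mathcal E$. The entry $\theta_{ij}$ is the influence of node $j$ on node $i$.

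Fix base rates $\mu\in(0,\infty)^d$ and the kernel $\varphi(t)=\beta e^{-\beta t}1_{t>0}$. For the counting process $N=(N^1,\dots,N^d)$, put
$$Z_s=\int_{(-\infty,s)}\varphi(s-u)\,dN_u,\qquad Z^\tau_s=\int_{(\tau,s)}\varphi(s-u)\,dN_u,\qquad \lambda^\theta(z)=\mu+\theta z .$$
We write $N(a,b]$ for the total number of events in $(a,b]$.

The Hawkes process with matrix $\theta$ has intensity $\lambda^\theta(Z_s)$. Let $\Theta_s$ be the set of $\theta$ with spectral radius below one. For $\theta\in\Theta_s$ there is a stationary law $\mathbb P_\theta$, with mean intensity $\bar\lambda(\theta)=\sum_{n\ge0}\theta^n\mu$.

### B. Likelihood function

Let $\theta_0$ be the known pre-change matrix, and write $\mathbb P=\mathbb P_{\theta_0}$ and $\lambda^0=\lambda^{\theta_0}$. The statistic of [1] for the window $(\tau,\tau+L]$ is
$$\ell_\tau(\theta)=\sum_{i=1}^d\int_{(\tau,\tau+L]}\Big\{\log\frac{\lambda_i^\theta(Z_s^\tau)}{\lambda_i^0(Z_s^\tau)}\,dN^i_s-(\lambda_i^\theta-\lambda_i^0)(Z^\tau_s)\,ds\Big\}.$$
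It is concave in $\theta$ and vanishes at $\theta_0$. Let $F_l(\theta)$ be the same integral over the *cell* $(l,l+1]$, with $Z$ in place of $Z^\tau$.

## III. Sequential change-point detection

We consider both scenarios of [1].

- **(P) Poisson to Hawkes:** $\theta_0=0$.
- **(H) Hawkes to Hawkes:** $\theta_0\in\Theta_s$ is positive on every edge.

Fix any set $\Theta$ with $\Theta_s\subset\Theta\subset\mathbb R_+^p$, so that the maximization may be constrained or unconstrained. The procedure stops at
$$T=\inf\Big\{t\ge L:\ \sup_{\theta\in\Theta}\ell_{t-L}(\theta)>x\Big\}.$$
This is the fixed-window rule implemented and analyzed in [1]. Its ARL is $\mathbb ET$.

## IV. Theoretical threshold

Define the Kullback–Leibler rate, the long-run variance and the Fisher information by
$$I(\theta)=\mathbb E_\theta F_0(\theta),\quad \sigma^2(\theta)=\sum_{l\in\mathbb Z}\mathrm{Cov}_\theta(F_0(\theta),F_l(\theta)),\quad v^\top J(\theta)v=\mathbb E_\theta\sum_i\frac{(vZ_0)_i^2}{\lambda_i^\theta(Z_0)}.$$
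Throughout, $\theta=\theta_0+\delta v$ with $\delta\ge0$ and $|v|=1$. Let $\mathcal U=\Theta_s$ in case (P). In case (H), let $\mathcal U$ be a sufficiently small closed ball around $\theta_0$.

**Lemma 1** (Mean and variance). *On $\mathcal U$, $I$ is continuously differentiable, $\sigma$ and $J$ are continuous, and $J$ is positive definite. For $\delta>0$, both $\sigma$ and $\partial_\delta I$ are positive. As $\delta\to0$, uniformly in $v$,*
$$2I\sim\delta\,\partial_\delta I\sim\sigma^2\sim\delta^2v^\top J(\theta_0)v .$$

**Lemma 2** (Local rate). *For $\theta\in\mathcal U\setminus\{\theta_0\}$, the limit*
$$H(\theta)=\lim_{L\to\infty}\frac1L\,\mathbb E\sup_{0\le\tau\le L}e^{\ell_\tau(\theta)}$$
*exists and is positive, finite and continuous. As $\theta\to\theta_0$, $H(\theta)\sim2I(\theta)$.*

With $dS$ denoting surface measure (counting measure if $p=1$), set
$$\mathcal V(c)=(2\pi)^{-p/2}\int_{\{\theta\in\mathcal U:\,I(\theta)=c\}}\frac{H(\theta)\sqrt{\det J(\theta)}}{|\nabla I(\theta)|}\,dS .$$
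Let $\omega=1$ in case (H). In case (P), let $\omega$ be the probability that a $\mathcal N(0,J(0)^{-1})$ vector lies in $\mathbb R^p_+$.

**Theorem 1** (ARL under the null distribution). *In case (P) the following holds for every $c_0<\infty$. In case (H) it holds for some $c_0>0$ depending on the model. If $x\to\infty$ with $x\le c_0L$, then*
$$\mathbb ET=\mathcal A\,(1+o(1)),\qquad \mathcal A=\frac{L^{1-p/2}\,e^x}{\mathcal V(x/L)},\tag{1}$$
*and $T/\mathcal A$ converges in law to the unit exponential distribution. If also $x/L\to0$, then*
$$\mathbb ET=\frac{\Gamma(p/2)}{2\omega}\,\frac{L\,e^x}{x^{p/2}}\,(1+o(1)).\tag{2}$$

*Remark 1 (Setting the threshold).* Suppose the target ARL is $Le^u$, with $u\to\infty$ and $u=o(L)$. By (2), it is met up to a factor $1+o(1)$ by
$$x=u+\frac p2\log u+\log\frac{2\omega}{\Gamma(p/2)}.$$
In case (H), this threshold depends on the model only through the number of edges.

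*Remark 2 (Comparison with [1]).* For one Poisson node, Theorem 1 of [1] gives $e^x$ divided by
$$\int_0^1\nu\Big(\frac{2\xi}{\eta^2}\Big)\,\phi\Big(\frac{LI-x}{\sqrt{L\sigma^2}}\Big)\frac{d\alpha}{\sqrt{L\sigma^2}}.$$
Here $\phi$ is the normal density, $\nu$ is the overshoot function, and the other quantities are the mean-field expressions tabulated in [1]. They satisfy $2I\sim\sigma^2\sim\xi\sim\eta^2/2\sim\mu\alpha^2$ as $\alpha\to0$.

If $x/\sqrt L\to c'>0$, Laplace's method evaluates the integral as $(1+o(1))\nu(1)/\sqrt{2\mu xL}$. By (2), the true ARL is asymptotic to $\sqrt{\pi/x}\,Le^x$. The ratio of the approximation to the true value therefore tends to $c'\sqrt{2\mu/\pi}/\nu(1)$. This equals one for only a single value of $c'$.

## V. Examples

### A. Star and chain networks

In case (P), Campbell's formula gives (compare [3, Theorem 4.1])
$$v^\top J(0)v=\sum_i\frac1{\mu_i}\Big\{\Big(\sum_jv_{ij}\mu_j\Big)^2+\frac\beta2\sum_jv_{ij}^2\mu_j\Big\}.$$
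Hence $\omega$ is a product over the receiving nodes. Consider an outward star or a chain, with a loop at each node and common base rate $\mu$. One node has one incoming edge and the others have two. The bivariate orthant formula gives
$$p=2d-1,\qquad \omega=\frac12\Big(\frac1{2\pi}\arccos\frac{2\mu}{2\mu+\beta}\Big)^{d-1}.$$

### B. Large thresholds under a Hawkes null

A burst just before the window can leave offspring inside it. The statistic cannot see their parents and may attribute them to self-excitation. This can change even the exponential order of the ARL, so $c_0$ cannot be arbitrary in case (H).

**Proposition 1.** *There is a two-node null of type (H) such that, for every fixed $c\ge10$ and $x=cL$, we have $\mathbb ET\le e^{x/2}$ for all large $L$.*

## VI. Summary

We have found the first-order ARL and the limiting run-length distribution of the sliding-window GLR procedure for Hawkes networks. The constant is an integral over a level surface of the Kullback–Leibler rate, and it is explicit when $x=o(L)$. The network is fixed throughout, and we do not give a rate of convergence.

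## Appendix A. Proof of Theorem 1

Let $M$ be an integer with $L/2\le M\le nL$, where $n$ is fixed. The main task is to prove
$$\mathbb P\Big(\sup_{0\le\tau\le M}\sup_{\theta\in\Theta}\ell_\tau(\theta)>x\Big)\sim M/\mathcal A.\tag{3}$$
We state four lemmas and then deduce the theorem. The lemmas are proved in Appendices B–E.

Positive constants $c,C$ may change from line to line. They may depend on the model, $c_0$, $n$ and the moment order $q$. Bounds involving $q$ hold for every $q\ge2$.

### 1) Four lemmas

**Lemma 3** (Distant parameters). *For $c_0$ as in Theorem 1, there is a compact $K\subset\mathcal U$, either a ball or a finite union of cubes, with two properties. It contains a neighborhood in $\mathbb R_+^p$ of $\{\theta\in\mathcal U:I(\theta)\le2c_0\}$, and*
$$\mathbb P\Big(\sup_{0\le\tau\le M}\ \sup_{\theta\in\mathbb R_+^p\setminus K}\ell_\tau(\theta)>x\Big)=o(e^{-x}).$$

A ball of radius $r\le1$ centered in $K$ meets $K$ in volume at least $cr^p$. Fix a cube $K^+\subset\mathbb R_+^p$ containing $K$.

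For $\theta\in K$, let $Q_{k,\theta}$ be the law obtained from $\mathbb P$ by using the intensity $\lambda^0(Z_s)+(\theta-\theta_0)Z_s^k$ during $(k,k+L+1]$. Put
$$\tilde\ell=\log\frac{dQ_{k,\theta}}{d\mathbb P},\qquad \bar\ell_j(\theta')=\sup_{j\le\tau\le j+1}\ell_\tau(\theta'),\qquad D=e^{\bar\ell_k(\theta)-\tilde\ell}.$$
When working under $Q=Q_{k,\theta}$, we shift time by $k$, so that the modified interval is $(0,L+1]$. We write $E$ and $\|\cdot\|_q$ for expectations and norms under $Q$. Set
$$y=L\delta^2,\qquad m(\theta,\theta')=\mathbb E_\theta F_0(\theta').$$
All bounds are uniform in $0\le k<M$ and $\theta\in K$.

**Lemma 4** (The modified law). *The function $m(\theta,\cdot)$ has bounded derivatives on $K^+$, and its Hessian at $\theta$ is $-J(\theta)$. Moreover,*
$$I(\theta)-m(\theta,\theta')\asymp|\theta'-\theta|^2\quad(\theta'\in K^+),\qquad \|D\|_4\le C.\tag{4}$$
*For $|\tau|,|\tau'|\le M$ and $s=\min(|\tau|/L,1)$,*
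$$\ell_\tau(\theta')=L\{(1-s)m(\theta,\theta')+s\,m(\theta_0,\theta')\}+\varepsilon_\tau(\theta'),\tag{5}$$
*where $\varepsilon_\tau(\theta_0)=0$ and, for a random variable $\Xi\ge1$ with $\|\Xi\|_q\le C$,*
$$\|\varepsilon_\tau\|_{C^2(K^+)}\le\Xi\sqrt L,\qquad\|\varepsilon_\tau-\varepsilon_{\tau'}\|_{C^2(K^+)}\le\Xi\sqrt L\Big(\frac{1+|\tau-\tau'|}L\Big)^{2/5}.\tag{6}$$

For large $y$, let $b=Ly^{-2/3}$ and $\mathcal J=\{j\in\mathbb Z:|j|\le b,\ 0\le k+j<M\}$. Since $y\le CL$, we have $b\ge cL^{1/3}$. Define
$$\mathcal M=\max_{j\in\mathcal J}e^{\bar\ell_j(\theta)},\qquad\mathcal S=\sum_{j\in\mathcal J}e^{\bar\ell_j(\theta)},\qquad Y=D\mathcal M/\mathcal S,$$
$$U=L^{-1/2}\nabla\ell_0(\theta),\qquad X=\log\mathcal M+\tfrac12U^\top J(\theta)^{-1}U .$$

**Lemma 5** (Local field). *For large $y$, $\|Y\|_3\le C\delta^2$. If $y\to\infty$ and $b\le k<M-b$, then $EY\sim H(\theta)$.*

**Lemma 6** (Local limit theorem). *Let $g$ be a continuous probability density with $g(t)=O(e^{-|t|})$, and put $z=(a-LI)/(\sigma\sqrt L)$. As $y\to\infty$, uniformly in $a\in\mathbb R$,*
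$$E[Yg(X-a)]\le\frac{C\delta^2}{\sqrt y\,(1+z^2)}+C\delta^2y^{-q},\tag{7}$$
$$E[Yg(X-a)]=\frac{\phi(z)EY+o(\delta^2)}{\sigma\sqrt L}.\tag{8}$$

### 2) Size of the constant

In polar coordinates, $dS/|\nabla I|=\delta^{p-1}dv/\partial_\delta I$. On $\{I=c\}$ with $c\to0$, Lemmas 1 and 2 give $H\sim\delta\,\partial_\delta I$ and $\delta^2v^\top J(\theta_0)v\sim2c$. Therefore
$$\mathcal V(c)\sim\frac{\sqrt{\det J(\theta_0)}}{(2\pi)^{p/2}}\int\delta^p\,dv\sim\frac{2\omega\,c^{p/2}}{\Gamma(p/2)},$$
because $p^{-1}\int\delta^pdv$ is asymptotically the fraction $\omega$ of the volume of the ellipsoid $\{w:w^\top J(\theta_0)w\le2c\}$.

Thus (1) implies (2). Also $L/\mathcal A\asymp x^{p/2}e^{-x}$, so errors of order $o(e^{-x})$ are negligible in (3). By Lemma 3 we may replace $\Theta$ with $K$.

### 3) Change of measure

Let $G=\max_{0\le j<M}\max_{\theta'\in K}\bar\ell_j(\theta')$, and put
$$\Lambda=\sum_{0\le j<M}\int_Ke^{\bar\ell_j(\theta')}d\theta',\qquad\mathcal R=\frac{e^G}{L^{p/2}\Lambda},\qquad g_0(t)=e^{-t}1_{t>0}.$$
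Multiplying $1_{G>x}$ by $\Lambda/\Lambda$ gives the exact identity
$$\mathbb P(G>x)=e^{-x}L^{p/2}\sum_{0\le k<M}\int_K\Pi_k(\theta)\,d\theta,\qquad\Pi_k(\theta)=E_{Q_{k,\theta}}[D\,\mathcal R\,g_0(G-x)].\tag{9}$$

Put $\rho=\Xi+\sqrt y$. By (4)–(6),
$$\ell_\tau(\theta')\le Cy-cL|\theta'-\theta_0|^2+C\Xi\sqrt L|\theta'-\theta_0|.$$
Since $G\ge0$, a maximizer $(\hat\jmath,\hat\theta)$ satisfies $\sqrt L|\hat\theta-\theta_0|\le C\rho$. The deterministic term in (5) is at most $LI(\theta)$, with equality at $(\tau,\theta')=(0,\theta)$. Hence
$$|G-LI(\theta)|\le C\Xi\rho.\tag{10}$$

For $\sqrt L|\theta'-\theta_0|\le C\rho$, the same formulas give
$$|\nabla\ell_\tau(\theta')|\le C\rho\sqrt L,\qquad|\bar\ell_j(\theta')-\bar\ell_{j'}(\theta')|\le C\rho^2(|j-j'|/L)^{2/5}.\tag{11}$$
So $\bar\ell_j(\theta')\ge G-C$ when $|j-\hat\jmath|\le L\rho^{-5}$ and $|\theta'-\hat\theta|\le(\rho\sqrt L)^{-1}$. It follows that
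$$\mathcal R\le C\rho^{p+5}/L.\tag{12}$$

Define the band $\mathcal B=\{\theta\in K:|LI(\theta)-x|\le x^{2/3}\}$. Since $LI\asymp y$, outside $\mathcal B$ we have $|LI-x|\ge c(x+y)^{2/3}$. By (10), such a bound also holds for $|G-x|$ unless $\Xi>(x+y)^{1/12}$. With (4), (12) and Hölder's inequality, this yields
$$\Pi_k(\theta)\le CL^{-1}(x+y)^{-q}\qquad(\theta\notin\mathcal B).$$
Thus $K\setminus\mathcal B$ contributes $o(e^{-x})$ to (9).

On $\mathcal B$ we have $y\asymp x$, and $L^{p/2}\mathrm{vol}(\mathcal B)=O(x^{p/2})$. Errors $O(L^{-1}x^{-q})$ in $\Pi_k$ can therefore be ignored. Put $\gamma=1/(20p)$. The event $\Xi>y^\gamma$ contributes only such an error to the expectations of $D\mathcal R$ and $Y$.

### 4) Laplace approximation

Suppose $y\to\infty$ and $\Xi\le y^\gamma$. Write $\theta'=\theta+w/\sqrt L$, and note that $|U|\le C\Xi$.

The deterministic term in (5) is at most $LI-c(sy+|w|^2)$. By (6),
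$$|\varepsilon_\tau(\theta')-\varepsilon_0(\theta)|\le C\Xi\{|w|+\sqrt y\,(s+1/L)^{2/5}\}.$$
Because $\gamma<1/10$, these bounds give
$$\ell_\tau(\theta')\le\ell_0(\theta)-c(y^{1/3}+|w|^2)\qquad(|\tau|\ge b-1).\tag{13}$$
By (11), $\mathcal S\ge cLy^{-5/2}e^{\ell_0(\theta)}$. Indices outside $\mathcal J$ therefore do not attain $G$, and they contribute $o(\mathcal S)$ to $L^{p/2}\Lambda$.

Now let $|\tau|\le b+1$. The second term in the braces of (5) contributes $O(y^{-2/3}(\sqrt y+|w|)|w|)$ to $\ell_\tau(\theta')-\ell_\tau(\theta)$. If $|w|>y^{2\gamma}$, the whole difference is consequently at most $-c|w|^2$, and these $w$ are negligible too. If $|w|\le y^{2\gamma}$, Taylor's formula gives
$$\ell_\tau(\theta')-\ell_\tau(\theta)=w^\top U-\tfrac12w^\top Jw+o(1).\tag{14}$$
Indeed, the error is $O\big(y^{-1/6}|w|+\Xi y^{-4/15}|w|+(\Xi|w|^2+|w|^3)/\sqrt L\big)$.

Call $\theta$ *interior* if the ball $|w|\le y^{2\gamma}$ lies in $K$. Maximizing and integrating (14) then gives
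$$G=X+o(1),\qquad D\mathcal R=(2\pi)^{-p/2}\sqrt{\det J}\;Y\,(1+o(1)).\tag{15}$$

For any $\theta$, the quadratic in (14) attains its maximum over $K$ at some $|w|\le Cy^\gamma$. This maximum lies in $[0,Cy^{2\gamma}]$, and the gradient is $O(y^\gamma)$ nearby. Hence
$$|G-X|\le Cy^{2\gamma},\qquad D\mathcal R\le Cy^{p\gamma}Y.\tag{16}$$

### 5) Integration over the band

Use the coordinates $v$ and $t=LI(\theta)$, so that $d\theta=\delta^{p-1}(L\partial_\delta I)^{-1}dt\,dv$. By Lemmas 1 and 2, the quantities $\delta,\partial_\delta I,\sigma,H$ and $\det J$ vary by factors $1+o(1)$ along each ray within $\mathcal B$, uniformly in $v$.

For interior $\theta$, enclose small shifts of $g_0$ between continuous, exponentially decaying functions with integrals close to one. Apply (15) and Lemmas 5 and 6 with $a=x$. Then $\Pi_k$ obeys the bound (7). For $b\le k<M-b$, we also get
$$\Pi_k(\theta)=(2\pi)^{-p/2}H\sqrt{\det J}\ \frac{\phi(z)+o(1)}{\sigma\sqrt L}.$$
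By dominated convergence in $z$, on each ray whose part in $\mathcal B$ is interior,
$$\int\Pi_k\,dt\sim(2\pi)^{-p/2}H\sqrt{\det J}\asymp\delta^2 .$$
The other $o(M)$ values of $k$ give $O(\delta^2)$ each.

Other rays occur only in case (P), near the faces of the orthant. Their directions have measure $O(y^{2\gamma-1/2})$. On these rays, (16) and the sum of (7) over integer shifts of $a$ give $\Pi_k\le C\delta^2y^{(p+2)\gamma-1/2}$. Their contribution to $\iint\Pi_k\,dt\,dv$ is thus
$$O(\delta^2x^{-1/3+(p+4)\gamma})=o(\delta^2).$$

Substituting in (9) gives $\mathbb P(G>x)\sim Me^{-x}L^{p/2-1}\mathcal V(x/L)$, which proves (3).

### 6) From crossing probabilities to the ARL

The strong mixing coefficients of $N$ satisfy $\alpha(t)\le Ce^{-ct}$ (Appendix B). Since $L/\mathcal A\ge e^{-CL}$, we can fix $u>1$ with $\alpha((u-1)L)=o(L/\mathcal A)$.

Divide the $\tau$-interval $[0,t\mathcal A]$ alternately into blocks of length $nL$ and gaps of length $uL$. By (3) and mixing, the probability of no crossing in the blocks tends to $e^{-tn/(n+u)}$. The probability of a crossing in a gap is at most $tu/(n+u)+o(1)$. Letting $n\to\infty$ shows that $\mathbb P(T>t\mathcal A)\to e^{-t}$.

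For the mean, let $\pi_1$ be the crossing probability for $0\le\tau\le L$. Now take blocks of length $L$ separated by gaps $uL$. The probability $P_j$ of no crossing in the first $j$ blocks satisfies
$$P_j\le(1-\pi_1)P_{j-1}+\alpha((u-1)L).$$
Take $j=\lceil u/\pi_1\rceil$. Whenever $\pi_1\ge e^{-CL}$, we obtain, for all sufficiently large $u$ and $L$,
$$\mathbb P(\pi_1T/L>Cu^2)\le e^{-u}+\alpha((u-1)L)/\pi_1\le2e^{-u}.\tag{17}$$
Since $\pi_1\sim L/\mathcal A$, the variables $T/\mathcal A$ are uniformly integrable, and (1) follows. ∎

## Appendix B. Moment bounds for Hawkes processes

### 1) Cluster estimates

Under $\mathbb P_\theta$ and under $Q$, the process is a superposition of independent clusters [13]. Immigrants arrive at rates $\mu_i$. An event at node $j$ and time $u$ has children at node $i$ at rate $\theta_{ij}\varphi(s-u)$. Under $Q$, the matrix is $\theta$ when $0<u<s\le L+1$, and $\theta_0$ otherwise.

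Uniformly over $K$, the clusters are dominated by subcritical ones. Their sizes and durations therefore have uniformly exponential tails. In particular, clusters rooted before time $0$ reach beyond $t$ with probability $O(e^{-ct})$, which gives the mixing bound.

Let $S_i$ be the size of a dominating cluster rooted at node $i$. The Poisson exponential formula gives
$$\log E\exp\Big(\sum_{\text{events }u}f(u)\Big)\le\sum_i\mu_iE[S_ie^{\epsilon_0S_i}]\int f\le C\int f\qquad(0\le f\le\epsilon_0),\tag{18}$$
where $\epsilon_0>0$ depends only on $K$.

A *cell term* is an integral $\sum_i\int f_i\,dN^i+\int f_0\,ds$ over a subinterval of cell $l$. The integrands are functions of $Z_s$ and its truncations $Z_s^\tau$, with polynomially bounded values and gradients. Examples, with uniform bounds, are $F_l(\theta')$, its $\theta'$-derivatives, and $F_l(\theta)/\delta$.

Put $\nu_l=\sum_{j\le l}e^{-\beta(l-j)}N(j,j+1]$, which has bounded moments by (18). A cell term is bounded by $C(1+\nu_l)^C$. Deleting events changes it by at most $C(1+\nu_l)^C\nu_l'$, where $\nu'_l$ is the part of $\nu_l$ due to the deleted events. These bounds are pathwise and uniform in the subinterval, $\tau$ and $\theta'$. With the exponential tails, they imply the following.

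**Deletion bound.** *Deleting any events that belong to clusters rooted before $l-r$ changes a term of cell $l$ by $O(e^{-cr})$ in $L^q$.*

Let $\mathcal G_j$ be generated by the clusters rooted after time $j$. For cell terms $A_l$,
$$A_l-EA_l=\sum_{r\ge0}\{E(A_l\mid\mathcal G_{l-r})-E(A_l\mid\mathcal G_{l-r+1})\}.$$
For each $r$, the summands are reverse martingale differences in $l$, of size $O(e^{-cr})$ in $L^q$. The Burkholder and Doob inequalities give
$$\Big\|\max_{j\le h}\Big|\sum_{l=a+1}^{a+j}(A_l-EA_l)\Big|\Big\|_q\le C\sqrt h .\tag{19}$$

Keeping only $r\le r_0$ leaves an $r_0$-dependent sequence, with error $O(e^{-cr_0}\sqrt h)$ in (19). Hence the functional central limit theorem holds on stretches where the matrix is constant, with independent limits for disjoint stretches. This remains true when $\theta$ varies along a convergent sequence.

Finally, clusters with nearby matrices can be coupled to agree with probability close to one. By the deletion bound, means and long-run covariances of cell terms are therefore continuous in $\theta$.

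### 2) Proof of Lemma 1

We have
$$m(\theta,\theta')=\mathbb E_\theta\sum_i\Big\{\lambda_i^\theta\log\frac{\lambda_i^{\theta'}}{\lambda_i^0}-\lambda_i^{\theta'}+\lambda_i^0\Big\}(Z_0).\tag{20}$$
Its $\theta'$-gradient vanishes at $\theta$. Its Hessian form is $-\mathbb E_\theta\sum_i\lambda^\theta_i(vZ_0)_i^2/(\lambda_i^{\theta'})^2$. This is negative definite, because the childless immigrants contribute to $Z_0$ an independent vector with independent nondegenerate coordinates. Compactness now gives the assertions about $J$, and those about $m$ in Lemma 4.

Start the process empty at time $-h$, and differentiate the mean of $F_0(\theta)$ using the likelihood. This is permitted by (18): the densities for matrices within $\epsilon$ of $\theta$ are bounded by the density at $\theta+\epsilon\mathbf 1$ times $e^{C\epsilon N(-h,1]}$.

The scores $\nabla F_l(\theta)$ are martingale differences, and their covariances with $F_0(\theta)$ decay exponentially by the deletion bound. Letting $h\to\infty$, locally uniformly in $\theta$, shows that $I$ is $C^1$ and
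$$\nabla I=\langle F,\nabla F\rangle,\qquad\text{where }\langle A,A'\rangle=\sum_{l\in\mathbb Z}\mathrm{Cov}_\theta(A_0,A'_l).$$

Now $\langle\nabla F,\nabla F\rangle=J$. Since $F_l(\theta_0)=0$, we can write $F_l(\theta)=\delta v^\top\nabla F_l(\theta)+\delta^2A_l$ with cell terms $A_l$. Thus
$$\partial_\delta I=\delta v^\top Jv+O(\delta^2),\qquad\sigma^2=\delta^2v^\top Jv+O(\delta^3).$$
This proves the asymptotics and settles case (H).

In case (P), the integrand of $I$ in (20) is increasing in $Z_0$, convex in $\delta$, and zero at $\delta=0$. Also $Z_0$ is stochastically increasing in $\delta$. So $I(\delta v)/\delta$ is nondecreasing, and $\partial_\delta I\ge I/\delta>0$. The Cauchy–Schwarz inequality $\partial_\delta I\le\sigma\sqrt{v^\top Jv}$ then gives $\sigma>0$. ∎

### 3) Proof of Lemma 4

For $\tau\in[j,j+1]$, compare $\ell_\tau$ with $\sum_{l=j}^{j+\lfloor L\rfloor-1}F_l$. By the deletion bound, the $C^2$ norm of the difference, maximized over $\tau$, is $O(1)$ in every $L^q$. Its maximum over the $O(L)$ values of $j$ is then $O(L^{1/10})$ in every $L^q$.

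The same bound shows that the mean of the sum is the deterministic term in (5), up to $O(1)$ in $C^2$. Apply (19) to sufficiently many $\theta'$-derivatives and use Sobolev's inequality on $K^+$. The centered partial sums then have $C^2$-valued increments of size $O(\sqrt{|j-j'|})$ in every $L^q$. Kolmogorov's continuity criterion gives (6).

It remains to bound $D$. Let
$$\Upsilon_0=N(0,1]+\sum_{\text{events }u}f(u),\qquad f(u)=\int_L^{L+1}\varphi(s-u)\,ds,$$
so that $f\le\beta$ and $\int f=1$. For $\tau\in[0,1]$, the $ds$-integrals in $\ell_\tau(\theta)$ and $\tilde\ell$ differ by at most $\sqrt p\,\delta\Upsilon_0$.

*Case (P).* The $dN$-integral in $\ell_\tau$ is at most that in $\tilde\ell$. Hence $\log D\le\sqrt p\,\delta\Upsilon_0$.

Lemma 2 and Theorem 1 are invariant under a change of time unit. So once $K$ is fixed, we choose the unit to make $\beta$ small. Then (18) bounds the required exponential moment of $\sum f(u)$. The count $N(0,1]$ is dominated by a Poisson number of branching trees whose Poisson offspring mean is $O(\beta)$. For small $\beta$, it too has the required exponential moment.

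*Case (H).* Since $\theta_0$ is positive on $\mathcal E$, the function $((\theta-\theta_0)z')_i/\lambda_i^0(z)$ and its gradient are $O(\delta)$ on $\{0\le z'\le z\}$. With $\zeta=|Z_{1+}|$, it follows that
$$|\log D|\le C\delta\Upsilon,\qquad\Upsilon=\Upsilon_0+N(L,L+1]+\sum_{\text{events }u>1}\min(1,\zeta e^{-\beta(u-1)}).\tag{21}$$

By (18), $\zeta$ has an exponential tail. If $\zeta$ is replaced by an integer $h\ge1$, (18) bounds a fixed small exponential moment of the last sum by $Ch^C$. Summing over the events $h-1\le\zeta<h$ with the Cauchy–Schwarz inequality gives $Ee^{c\Upsilon}\le C$. Hence $\|D\|_4\le C$ when $\mathcal U$ is small. ∎

## Appendix C. The local rate

We prove Lemmas 2 and 5 together.

### 1) Moments

Put $W_j=\bar\ell_j(\theta)-\bar\ell_0(\theta)$, $\xi=I(\theta)-m(\theta_0,\theta)\asymp\delta^2$, and $h=\lceil\delta^{-2}\rceil$.

Up to $O(\delta)$ in $L^q$, $W_j$ is the sum of $F_l(\theta)$ over the $|j|$ cells entering the window, minus the sum over the $|j|$ cells leaving it. Its mean is $-\xi|j|+O(\delta)$. Likewise, $\|\log D\|_q\le C\delta$. Applying (19) on dyadic ranges gives
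$$Q\big(W_j>-\xi|j|/2\text{ for some }Rh\le|j|\le b\big)\le CR^{-q}\qquad(R\ge1).\tag{22}$$

Divide $\mathcal J$ into blocks of between $h$ and $2h$ integers. On each block, (19) and Kolmogorov's criterion give $|W_j-W_{j'}|\le\Xi'(|j-j'|/h)^{2/5}$, where $\Xi'\ge1$ has bounded moments. If that block contains the maximum, then $\mathcal M/\mathcal S\le C\delta^2(\Xi')^{5/2}$.

By (22), the $i$th block from the origin contains the maximum with probability $O(i^{-q})$. Summing over blocks gives $\|\mathcal M/\mathcal S\|_q\le C\delta^2$. With (4), this gives $\|Y\|_3\le C\delta^2$.

We also record a consequence of the deletion bound.

**Edge approximation.** *Let $R+3\le R'\le L/3$. Uniformly for $|\tau|\le R+1$, and up to $O(e^{-c(R'-R)})$ in $L^q$, the difference $\ell_\tau(\theta)-\tilde\ell$ can be computed from the clusters rooted in $[-R',R']$ and $[L-R',L+R']$, each cut off at the end of its interval.*

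Indeed, in a cell $l$ common to both windows, the two integrands differ only through events before time $R+1$. The difference there is $O(e^{-c(l-R)})$. All remaining cells are within distance $R+2$ of $0$ or $L$.

### 2) Limits

Let $b\le k<M-b$. By compactness, it suffices to consider sequences with $y\to\infty$ and $\theta\to\theta_*$.

Suppose first that $\theta_*\ne\theta_0$. By (22) and $Y\le D$, restricting $\mathcal J$ to a large fixed range changes $EY$ arbitrarily little. Apply the edge approximation with a large fixed $R'$. Seen from $0$ and from $L$, the retained clusters have a law that does not depend on $L$ and is continuous in $\theta$ in total variation. The functional computed from them is continuous in $\theta$.

Uniform integrability shows that $EY$ converges to a limit $H_*(\theta_*)$ that does not depend on the sequence. In particular, $H_*$ is continuous. It is positive because $1/D$ and $\mathcal S/\mathcal M$ are tight.

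Suppose next that $\theta_*=\theta_0$. Then $D\to1$ in probability. By the expansions in the proof of Lemma 1, $\xi\sim2I$, and the long-run variance of $F_l(\theta)$ is asymptotic to $\xi$ under both $\mathbb P_\theta$ and $\mathbb P$.

The functional central limit theorem shows that $W_{\lfloor t/\xi\rfloor}$ converges to $\sqrt2B_t-|t|$, where $B$ is a two-sided standard Brownian motion. By (22) and uniform integrability,
$$\frac{EY}{\xi}\longrightarrow E\,\frac{\sup_te^{\sqrt2B_t-|t|}}{\int_{\mathbb R}e^{\sqrt2B_t-|t|}\,dt}=1.\tag{23}$$
The last equality is the Dieker–Yakir representation [12] of the Brownian Pickands constant, whose value is one. Applying (23) along sequences for which $L$ grows sufficiently fast gives $H_*\sim2I$. Hence $EY\sim H_*(\theta)$ in both cases.

Finally, fix $\theta\ne\theta_0$. With all indices ranging over $[0,M)$,
$$\mathbb E\max_je^{\bar\ell_j(\theta)}=\sum_kE_{Q_{k,\theta}}\Big[D\,\frac{\max_je^{\bar\ell_j(\theta)}}{\sum_je^{\bar\ell_j(\theta)}}\Big].$$
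Each summand is bounded. By (13), which uses only Lemma 4, all but $o(M)$ of them equal $H_*(\theta)+o(1)$. Taking $M=\lfloor L\rfloor$ and $M=\lceil L\rceil$ proves that $H$ exists and equals $H_*$. ∎

## Appendix D. The local limit theorem

We prove Lemma 6 by sharpening a central limit theorem through one integration by parts.

### 1) Central limit theorem

By (5) and (6), $\|X-LI\|_q\le C\sqrt y$. Also $X-\ell_0(\theta)$ is tight, by (19) and (22). Up to $o(\sqrt y)$ in probability, $X-LI$ is therefore the centered sum of $F_l(\theta)$ over $3b<l<L-3b$.

With negligible error, this sum can be computed from the clusters rooted in $(2b,L-2b)$. By the edge approximation, $Y$ can be computed from the other clusters, up to a factor tending to one in probability. These two families are independent, and $Y/\delta^2$ is uniformly integrable. So, with $\Phi$ the normal distribution function and uniformly in $z$,
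$$E[Y;\,X\le LI+z\sigma\sqrt L]=\Phi(z)EY+o(\delta^2).\tag{24}$$
In the same way, $(X-LI)/(\sigma\sqrt L)$ is asymptotically standard normal.

### 2) Movable events

Choose an edge with $|\theta_{ij}-\theta_{0,ij}|\ge\delta/\sqrt p$, and fix a small $\epsilon>0$. Call a cell $l\in[L/3,2L/3]$ *good* if both of the following hold.

- It contains exactly two events, both childless immigrants. One is at node $j$ in its first half, and the other is at node $i$ in its second half.
- The weighted count $\kappa_l=\sum_{r\ne l}e^{-\beta|r-l|}N(r,r+1]$ is less than $\epsilon$.

Let $\chi_l$ be $(1-\kappa_l/\epsilon)_+$ times the indicator of the first condition. With probability at least $c_R>0$, the two immigrants are present and no other cluster has an event within distance $R$ of the cell. Given this, the remaining clusters form a thinned Poisson process, so $\kappa_l$ has mean at most $Ce^{-\beta R}$. Taking $R$ large gives $E\chi_l\ge c_\epsilon$.

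Deleting the clusters rooted in cell $r$ changes $\chi_l$ by $O_\epsilon(e^{-c|r-l|})$ in $L^q$. The proof of (19) therefore applies, with a two-sided sum of projections. So the number $n_*$ of good cells is at least $c'_\epsilon L$, except with probability $O_\epsilon(L^{-q})$.

In a good cell, denote the two event times by $u_l'<u_l$. Condition on the set of good cells and on all cluster data except the positions $u_l$. Childless immigrants form a Poisson process independent of the other clusters, and goodness does not depend on positions within half-cells. The $u_l$ are thus conditionally independent, with densities $f_l$ on $(l+\frac12,l+1)$ that are bounded above and away from zero.

An isolated pair would contribute $\delta d_l(u_l)$ to $\partial\ell_0(\theta)/\partial u_l$, where
$$d_l(u)=\frac{v_{ij}\,\mu_i\,\varphi'(u-u'_l)}{\{\mu_i+\theta_{ij}\varphi(u-u'_l)\}\{\mu_i+\theta_{0,ij}\varphi(u-u'_l)\}}.$$
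Here $c\le|d_l|\le C$ and $|d_l'|\le C$. For large $L$ we have
$$\frac{\partial\ell_0(\theta)}{\partial u_l}=\delta\{d_l(u_l)+O(\epsilon)\}.\tag{25}$$
To see this, note that earlier cells add $O(\epsilon)$ to $Z^0_{u_l}$ and to its derivative. Later events contribute $O(\delta\kappa_l)$, since $\nabla_z\log(\lambda^\theta_{i'}/\lambda_{i'}^0)=O(\delta)$ for every node $i'$, in both (P) and (H). The $ds$-integral contributes $O(\delta e^{-cL})$.

### 3) Integration by parts

Let $\psi_l$ be the translate by $l$ of a fixed smooth probability density with compact support in $(\frac12,1)$. When $n_*\ge c'_\epsilon L$, set
$$V=\frac1{\delta n_*}\sum_{l\text{ good}}\frac{\psi_l}{f_ld_l}(u_l)\frac\partial{\partial u_l},\qquad\Psi=\frac1{\delta n_*}\sum_{l\text{ good}}\frac{(\psi_l/d_l)'}{f_l}(u_l).$$
Otherwise set both equal to zero.

For $A$ Lipschitz in the $u_l$, conditional integration by parts gives $E[VA]=-E[A\Psi]$ whenever both sides are integrable. The summands of $\Psi$ are conditionally independent, centered and bounded. Hence $\|\Psi\|_q\le C_\epsilon y^{-1/2}$.

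We need three derivative estimates.

- By (25) and the conditional mean $E[(\psi_l/f_l)(u_l)]=1$, we have $V\ell_0(\theta)=1+O(\epsilon)$ outside an event of probability $O_\epsilon(L^{-q})$. It is always bounded.
- Since $|\partial_{u_l}\nabla\ell_0(\theta)|\le C\sum_{r\ge l}e^{-\beta(r-l)}(1+\nu_r)^C$, we have $\|VU\|_q\le C_\epsilon y^{-1/2}$.
- Uniformly for $|\tau|\le b+1$, $\partial_{u_l}(\ell_\tau(\theta)-\tilde\ell)$ is $O(e^{-cL})$ in $L^q$. After time $L/3$, the processes $Z,Z^0,Z^\tau$ agree to this order. Near time $L$, their $u_l$-derivatives are of this order. Hence $V\log Y$ and $V(\log\mathcal M-\ell_0(\theta))$ are $O_\epsilon(e^{-cL})$ in $L^q$.

It follows that
$$\|VX\|_q\le C_\epsilon,\qquad Q(|VX-1|>C\epsilon)\le C_\epsilon y^{-q}.\tag{26}$$
Moreover, $\Psi_1=Y\Psi+VY$ satisfies $E\Psi_1=0$ and $\|\Psi_1\|_2\le C_\epsilon\delta^2y^{-1/2}$.

Let $\bar g(t)=\int_{-\infty}^tg$. Integration by parts applied to $Y\bar g(X-a)$ gives
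$$f(a):=E[Yg(X-a)\,VX]=-E[\bar g(X-a)\Psi_1]=E[\{1-\bar g(X-a)\}\Psi_1].$$
By (26),
$$E[Yg(X-a)]=(1+O(\epsilon))f(a)+O_\epsilon(\delta^2y^{-q}).\tag{27}$$
Use the representation with $\bar g$ when $z\ge0$, and the one with $1-\bar g$ when $z<0$. The Cauchy–Schwarz inequality and $\|X-LI\|_4\le C\sqrt y$ then prove (7).

For $a\le a'\le a+\eta\sigma\sqrt L$, the Cauchy–Schwarz inequality and the central limit theorem give
$$|f(a')-f(a)|\le C_\epsilon\delta^2y^{-1/2}(\sqrt\eta+o(1)).$$
By (24) and (26), the average of $f$ over this interval is
$$\frac1{\sigma\sqrt L}\Big\{\frac{\Phi(z+\eta)-\Phi(z)}\eta\,EY\,(1+O(\epsilon))+o(\delta^2)\Big\}.$$
Let $y\to\infty$, then $\eta\to0$, and finally $\epsilon\to0$. With (27), this proves (8). ∎

## Appendix E. Distant parameters

To prove Lemma 3, it suffices to bound the crossing probability for $\tau\in[0,1]$ by $O(e^{-x}L^{-2})$ and then sum over cells.

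### 1) Poisson to Hawkes

Let $K_0=\{\theta\in\Theta_s:|\bar\lambda(\theta)|_1\le2R\}$. On this set, $\bar\lambda\ge\mu$ and $\theta\bar\lambda=\bar\lambda-\mu\le(1-c)\bar\lambda$. So $K_0$ is a compact subset of $\Theta_s$. Jensen's inequality gives
$$I\ge\sum_i\{\bar\lambda_i\log(\bar\lambda_i/\mu_i)-\bar\lambda_i+\mu_i\}.$$
Choose $R>|\mu|_1$ so large that $\{I\le2c_0\}\subset K_0$ and $\mathbb P(N(0,L+1]>RL)\le e^{-(c_0+1)L}$. Let $K\subset\Theta_s$ be a finite union of cubes containing a relative neighborhood of $K_0$.

We may discard the event $N(0,L+1]>RL$. We may also discard the event that two events in $(0,L+1]$ are within $e^{-L^2}$ of each other, which has probability $O(Le^{-L^2})$.

*Reduction to a finite set.* If some event at node $j$ is followed by another event in the window, then $\partial\ell_\tau/\partial\theta_{ij}\le RL/\theta_{ij}-ce^{-L^2}$. Otherwise this derivative is nonpositive. So truncating the coordinates of $\theta$ at $e^{2L^2}$ does not decrease $\ell_\tau$.

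Next round each coordinate down to the set $\{0\}\cup\{L^{-3}(1+L^{-2})^r:r=0,1,\dots\}$. Each intensity changes by a factor $1+O(L^{-2})$, and the $ds$-integral decreases. Thus $\ell_\tau$ drops by at most one. For large $L$, points outside $K$ are sent to a set of $O(L^{4p})$ points outside $K_0$.

*A fixed matrix.* Let $\theta\notin K_0$. The function $t\mapsto\sum_rt^r|\theta^r\mu|_1$ takes the value $2R$ at some $t<1$, and then $t\theta\in K_0$. The Hawkes process started empty with matrix $\theta$ dominates the one with matrix $t\theta$. By (19), it has at most $RL$ events in time $L$ with probability $O(L^{-q})$, uniformly in $\theta$.

Under (P), the statistic is unchanged if the left endpoint of the window is moved back to the last event in $(0,\tau]$, or to $0$ if there is none. On the retained event, at most $RL+1$ such stopping times occur. From each of them, the exponential of the statistic, as a function of window length, is the density martingale of the Hawkes process started empty.

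Apply the maximal inequality over lengths in $[L,L+1]$, on the event that the first $L$ time units contain at most $RL$ events. It bounds the probability of exceeding $x-1$ by $Ce^{-x}L^{-q}$. Summing over the stopping times and the finite set of matrices finishes this case.

### 2) Hawkes to Hawkes

Take $K=\mathcal U$. By concavity, if $\ell_\tau$ is positive somewhere outside $K$, it is positive somewhere on $\partial K$.

By (18), for large $R$ we have $N(0,L+1]\le RL$ and $|Z_0|\le L$ outside an event of probability $O(e^{-cL})$. On this event, $\ell_\tau$ has Lipschitz constant $O(L^2)$ in $\theta$. Using a net of mesh $L^{-2}$, it is enough to prove
$$\mathbb P(\bar\ell_0(\theta)>-C)\le Ce^{-cL}\qquad\text{uniformly for }\theta\in\partial K.\tag{28}$$

Let $\tilde\lambda$ and $\lambda$ be the intensities under $Q_{0,\theta}$ and $\mathbb P$. Put
$$\mathcal H=\frac12\sum_i\int_0^{L+1}\Big(\sqrt{\tilde\lambda_i}-\sqrt{\lambda_i}\Big)^2ds .$$
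The exponential supermartingale inequality gives $\mathbb Ee^{\tilde\ell/2+\mathcal H}\le1$.

On the retained event, at least $L/2$ of the integer times $l\in[0,L]$ have $|Z_l|\le C$. Choose an edge with $|\theta_{ij}-\theta_{0,ij}|\ge\delta/\sqrt p$. Given the past at a time with $|Z_l|\le C$, with probability at least $c$ the next cell contains exactly one event, at node $j$ and in its middle third.

At that event, $\tilde\lambda_i-\lambda_i$ jumps by $\beta(\theta_{ij}-\theta_{0,ij})$. Its modulus is therefore at least $c$ on an interval of length $1/3$ before or after the event. So this cell adds at least $c$ to $\mathcal H$. The conditional Chernoff bound yields $\mathbb P(\mathcal H<c'L)\le Ce^{-cL}$ for some $c'>0$.

Consequently, $\mathbb P(\tilde\ell>-c'L)\le Ce^{-cL}+e^{-c'L/2}$. By (21), $\bar\ell_0(\theta)\le\tilde\ell+C\Upsilon$, and $\Upsilon$ has an exponential tail under $\mathbb P=Q_{0,\theta_0}$. This proves (28).

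Finally, take $c_0$ below the exponential rates obtained above, and so small that $2c_0<\min_{\partial K}I$. ∎

## Appendix F. Proof of Proposition 1

Take $\beta=\mu_1=\mu_2=1$ and three edges, with $\theta_{0,11}=\theta_{0,21}=1/2$ and $\theta_{0,22}=\epsilon<1/2$. Choose $C_1$ so that $\mathbb P(|Z_{-1}|_1\le C_1)\ge1/2$ for all such $\epsilon$. For an integer $h\ge1$, let $B_h$ be the event that all of the following hold:

- $|Z_{-1}|_1\le C_1$;
- $(-1,0]$ contains exactly $h$ events, all at node 1;
- $(0,1]$ contains exactly $h$ events, all at node 2;
- $(1,L]$ contains no events.

The likelihood formula gives, with $C_2$ independent of $\epsilon$,
$$\mathbb P(B_h)\ge\frac1{2(h!)^2}\prod_{r=0}^{h-1}\Big(1+\frac r{2e}\Big)\Big(\frac h{2e^2}\Big)^he^{-2(L+1)-C_1-2h}\ge e^{-C_2h-2L}.$$

Let $\theta\in\Theta_s$ agree with $\theta_0$ except that $\theta_{22}=1/2$. On $B_h$, the second coordinate of $Z^0$ is at least $r/e$ at the $(r+1)$th event in the window. Therefore, as $h\to\infty$,
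$$\ell_0(\theta)\ge\sum_{r=0}^{h-1}\log\frac{1+r/(2e)}{1+\epsilon r/e}-\frac h2=h\Big(\log\frac1{2\epsilon}-\frac12+o(1)\Big).$$

Fix $\epsilon$ so small that this exceeds $\frac h2\log(1/\epsilon)$ for large $h$, and that $\log(1/\epsilon)\ge10C_2$. Take $h=\lceil2x/\log(1/\epsilon)\rceil$. Then $\ell_0(\theta)>x$ on $B_h$. Since $2L\le x/5$, we get $\pi_1\ge e^{-2x/5-C_2}$. By (17), $\mathbb ET\le CL/\pi_1\le e^{x/2}$ for large $L$. ∎
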